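# Reasons from Decisions: When Approvals and Denials Determine an Interpretable Credit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interpretable credit scores are sums of terms in at most $k$ features, and lenders read adverse-action reasons off those terms. We ask whether a second such score can make the same decisions and give different reasons. For smooth scores on continuous features and every $k\ge2$, we give a finite test at a point of the decision boundary. Near a point that passes, every bounded rival that changes a volume $\delta$ of decisions is a multiple of the score up to mean squared error $O(\delta)$. This rate is sharp. The bound holds on every compact box if a connected set of passing points shows every combination of $k$ feature values. For pairwise scores with at least nine features, all active, we classify the exceptions. Off a nowhere dense part of the boundary, either the test is passed, or the rule is locally additive given two features, or it is locally additive apart from a core of four. Nine cannot be lowered. In sparse pairwise models, three disjoint interactions suffice and two do not.

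JEL Classification: C14, C25, C45, G21, G28

Keywords: Credit, Interpretability, Adverse action, Identification, Fairwashing.

## 1 Introduction

A U.S. lender that denies a mortgage application must tell the applicant the principal reasons (12 C.F.R. §1002.9(b)(2)). This duty deters discrimination only if the lender cannot choose the reasons freely. Explanations fitted to a black box can be manipulated, which is a leading argument for models that are transparent by construction (Rudin, 2019). Bell, Kakhbod, Nazemi, Stanton and Wallace (2026) bring that argument to mortgage lending. Their Fairness-aware Additive Network is a sum of one- and two-feature terms. From these terms they read both the reasons for denials and the evidence that a fairness penalty reduces reliance on a neighborhood's minority share.

The terms are an exact account of the score, but the decision uses only the sign of the score. If two admissible scores have the same sign and different terms, a lender can publish the more flattering one without treating anyone differently. This can happen. Multiplying an additive scorecard by a positive function of a racial proxy gives a pairwise model with identical decisions. Under a simple sign condition, the multiplier can be chosen to erase the proxy's shape function (Proposition 1).

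We give conditions under which no such substitution is possible. A score has *order* $k$ if each term involves at most $k$ features. Pairwise networks have order two, and sums of trees of depth $k$ have order $k$. There are three main results.

First, we prove a stability theorem for every order $k\ge2$ (Theorem 1). It concerns a smooth score on continuous features, near a boundary point that passes a finite linear-algebra test. Any bounded rival of order $k$ that makes nearly the same decisions is nearly a multiple of that score. The rival may be discontinuous and may use any interactions of order $k$. The rates are sharp, and the conclusion is global under a coverage condition on the boundary.

Second, we determine how pairwise scores can fail the test (Theorem 2). With at least nine features, all active, failure on an open piece of the boundary forces part of that piece to take one of two nearly additive forms. Both forms are needed, and the statement is false with eight features. For higher orders we give a sufficient rank condition (Proposition 2).

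Third, we prove exact identification for pairwise scores with kinks and categorical features (Theorem 3). This requires three disjoint interactions and five further features that enter additively with unbounded range, and it applies to rivals continuous in those five.

The common lesson is that a model which leaves its allowed complexity unused is the easiest one to disguise. Enough interactions of the highest permitted order remove that freedom.

### Relation to the literature

**Identification of additive explanations.** Mass can be moved between the main effects and interactions of a pairwise model (Lou et al., 2013) without changing the score. Hooker (2007) and Lengerich et al. (2020) remove this ambiguity with the functional ANOVA decomposition, and Nair et al. (2022) derive adverse-action reasons from such models. This is the closest work in machine learning. It passes from the score to the reasons. We supply the earlier step, from the decisions to the score.

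**Fairwashing and model multiplicity.** Aïvodji et al. (2019), Slack et al. (2020) and Anders et al. (2020) manipulate explanations through approximate surrogates or through behavior away from the data. Chang et al. (2021) find that equally accurate additive models can disagree in their shapes. Shanklin et al. (2026) examine which notion of faithfulness suits adverse-action notices. Our construction preserves every decision, and our theorems limit all constructions within the model class.

**Separability and binary choice.** Debreu (1960) recovers an additive utility from its whole preference ordering. For an additive function and a single level surface, uniqueness reduces to Pexider's equation, a classical argument in web geometry (Blaschke and Bol, 1938). Manski (1985) identifies a linear index from its sign, and Matzkin (1992) treats nonparametric indices under shape restrictions such as homogeneity. Interactions bring a new difficulty, because products of lower-order scores now belong to the class. We know of no earlier classification or stability theorem in this setting. One step of our classification is the separability argument of Leontief (1947).

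**Algebra.** Our rank condition follows the principle that polynomials of high rank are rigid (Kazhdan and Ziegler, 2020), and it uses the partition rank of Naslund (2020). Lemma 5 is a low-degree case of the zero-divisor problem studied by Pouzet (2008).

Section 2 sets up the problem, Section 3 states the main results, and Section 4 examines their limits. All proofs are in the Appendix.

## 2 Identification methodology

### 2.1 Scores, decisions and reasons

Applications are points of a bounded open box $\Omega\subset\mathbb R^d$. A score of order $k$ is a function $s(x)=\sum_{|S|\le k}f_S(x_S)$, and an application is denied when $s(x)\ge0$. Scores of order one and two are called *additive* and *pairwise*.

To make the terms unique, fix a product reference distribution $\rho$. Let $E_i$ average out feature $i$, write $E_A=\prod_{i\in A}E_i$, and set
$$f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\;s. \tag{1}$$
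The *principal reason* at $x$ is the nonempty $S$ with the largest $f_S(x_S)$. Its *lead* is its margin over the next largest term.

A *rival* is another Borel score $F$ of order $k$. Its disagreement with $s$ is
$$\delta(F)=\operatorname{vol}\big\{x\in\Omega:\ \mathbf 1\{F(x)\ge0\}\ne\mathbf 1\{s(x)\ge0\}\big\}.$$
If applicants have a density bounded away from zero, $\delta(F)$ is at most a constant times the share of applicants whose decision changes. The features need not be independent. Positive multiples of $s$ give the same decisions and reasons, so identification is always up to scale.

### 2.2 Reasons that can be rewritten

**Proposition 1.** *Let $s$ be a bounded pairwise score in which every interaction, if there is any, involves feature $j$. Write $\beta_0=f_\emptyset$ and suppose $\sup(\beta_0+f_j)<0$. Let $\varphi(x_j)$ be any bounded function with mean zero and $\sup(\beta_0+\varphi)<0$. Then some pairwise score makes the same decision as $s$ at every application and has shape function $\varphi$ for feature $j$.*

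The sign condition says that feature $j$ alone does not push the average score to the cutoff. Taking $\varphi=0$ removes the feature's main effect from importance rankings and from term-by-term decompositions of group disparities. Its influence moves into interactions with the other features.

### 2.3 The rigidity test

Let $s$ be smooth ($C^\infty$) of order $k\ge2$, with boundary $Z=\{s=0\}$. Write $s_i=\partial_is$, $s_{ij}=\partial_i\partial_js$ and $\partial_T=\prod_{i\in T}\partial_i$. Feature $i$ is *active* at $x$ if $s_i(x)\ne0$.

A smooth rival with the same boundary is locally of the form $F=Us$. On $Z$, the product rule gives $\partial_TF=L_T(u)$, where $u_S=\partial_SU$ and
$$L_T(u)=\sum_{S\subsetneq T}u_S\,\partial_{T\setminus S}\,s(x). \tag{2}$$
We regard the $L_T$ as linear forms in unknowns $u_S$.

**Definition.** A point $x^*\in Z$ is *rigid* if at least $2k+1$ features are active there and the following hold with smooth coefficients on a neighborhood of $x^*$ in $Z$.

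- **(R1)** For some active $b$ and every $a$, the form $s_bu_a-s_au_b$ is a linear combination of the $L_T$ with $|T|=k+1$.
- **(R2)** For every set $H$ of $k$ features, $u_\emptyset$ is a linear combination of the $L_T$ with $|T|=k$ and $T\cap H=\emptyset$.

Condition (R1) prevents the multiplier $U$ from varying along the boundary. Condition (R2) prevents a score of lower order from drawing the same boundary.

## 3 Results

### 3.1 Decisions determine the score

Call $s$ *stable on a box* $B$ if there is a constant $C$ with two properties. For every bounded rival $F$,
$$\min_{c\ge0}\int_B(F-cs)^2\ \le\ C\,\|F\|_\infty^2\,\delta(F). \tag{3}$$
For every Lipschitz rival $F$,
$$\min_{c\ge0}\int_B|F-cs|\ \le\ C\,\big(\|F\|_\infty+\operatorname{Lip}F\big)\,\delta(F). \tag{4}$$
The constant may depend on $s$, $B$ and $\Omega$, but not on the rival.

**Theorem 1.** *Let $s$ be a smooth score of order $k\ge2$.*

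*(i) It is stable on a box around each rigid point.*

*(ii) Suppose there is a connected set of rigid points in which every combination of values of every $k$ features occurs. Then $s$ is stable on every compact box in $\Omega$. In particular, every bounded rival with $\delta(F)=0$ is almost everywhere a positive multiple of $s$.*

A lender can therefore alter the published terms materially only by altering decisions. This holds although each term is an unrestricted function and only one level set of their sum is observed.

Some coverage condition is needed in (ii). If an open set of values of $k$ features never occurs on $Z$, one can add a bump of the appropriate sign there and change no decision.

The theorem also applies to an outside analyst. Suppose denials follow $\mathbf 1\{s(X)+e\ge0\}$, where the conditional distribution function of $e$ is continuous and strictly increasing, with median zero. Denial probabilities then reveal the sign of $s$. Under (ii) they identify a bounded $s$ up to scale, without a known link function or a regressor that enters linearly.

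### 3.2 Adverse action reasons

**Corollary 1.** *Let $s$ be stable on $B$, and let $\rho$ be a product distribution on $B$ with bounded density. If a rival satisfies $0<\|F\|_\infty\le M\|F\|_{L^2(B)}$, then for every $\gamma\in(0,1]$,*
$$\rho(\text{the principal reasons differ})\ \le\ \rho(\text{the lead under }s\text{ is at most }\gamma)+C\,M^2\,\delta(F)/\gamma^2 .$$

Apart from near ties, the share of notices that a lender can change is at most proportional to the share of decisions it changes.

### 3.3 Pairwise interactions

For pairwise scores the test becomes explicit. For distinct active features put $q_{ab}=s_{ab}/(s_as_b)$. For disjoint ordered pairs $\alpha=(a,a')$ and $\beta=(b,b')$ of active features, define the *contrast*
$$Q(\alpha,\beta)=q_{ab}-q_{ab'}-q_{a'b}+q_{a'b'} .$$
It measures how the trade-off between $a$ and $a'$ responds when $b$ is traded against $b'$ along the boundary. Replacing $s$ by $Us$ with $U\neq0$ divides every contrast on $Z$ by $U$. Which contrasts vanish therefore depends only on the boundary.

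**Theorem 2.** *Let $s$ be a smooth pairwise score.*

*(i) A boundary point with at least nine active features is rigid if both of the following hold there:*

- *for any two features, some nonzero contrast avoids both;*
- *for any four features, some nonzero contrast $Q(\alpha,\beta)$ has $\alpha$ avoiding all four.*

*(ii) Let $d\ge9$, and let $W$ be an open subset of $Z$ on which all features are active. Each point of a dense open subset of $W$ is either rigid or has a neighborhood in which $Z$ is given by a smooth equation, with nonzero gradient, of one of the forms*
$$\sum_{i\notin H}g_i(x_i,x_H)=0,\quad|H|=2\qquad\text{(two hubs)},$$
$$\sum_{i\notin J}g_i(x_i)=h(x_J),\quad|J|=4\qquad\text{(a core of four)}.$$

On this dense part of the boundary, reasons can be rewritten only where the rule is nearly an additive scorecard. For sparse models the test reduces to counting.

**Corollary 2.** *At a boundary point of a smooth pairwise score, form the graph on the $n$ active features whose edges are the pairs with $s_{ab}\ne0$. Suppose it has three disjoint edges and maximum degree $D$, with $n\ge\max(9,2D+5)$. Then the point is rigid.*

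For example, take $s=x_1+\dots+x_9+x_1x_2+x_3x_4+x_5x_6-5$ on $(0,1)^9$. Every boundary point is rigid. The boundary is connected because $s$ increases in each feature, and every pair of values occurs on it. Theorem 1(ii) applies.

### 3.4 Higher-order interactions

A $k$-way array has *partition rank one* if it is the product of a function of some of its indices and a function of the rest, both groups being nonempty. Its *partition rank* is the least number of such arrays that sum to it.

**Proposition 2.** *Let $s$ be smooth of order $k\ge2$, and let $W$ be open in $Z$. Suppose that at each point of $W$ at least $2k+1$ features are active, and that for some disjoint sets $K_1,\dots,K_k$ the array $(\partial_{i_1}\cdots\partial_{i_k}s)_{i_j\in K_j}$ has partition rank at least $2^{k+1}-1$. Then the rigid points are dense in $W$.*

The partition rank of a diagonal array equals its number of nonzero entries (Naslund, 2020). The rank condition therefore holds if $2^{k+1}-1$ disjoint $k$-sets $T$ have $\partial_Ts\neq0$ and no other $k$-subset of their union does. It also holds for almost every array with sides $n\ge2^{k+2}$, since each summand has at most $2n^{k-1}$ parameters.

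## 4 Robustness and additional analysis

### 4.1 Sharpness

**The rates.** Take $\Omega$ to be a small box around a rigid point. Adding to $s$ the indicator of an interval of length $t$ in one feature gives $\delta=O(t)$ and a left side of order $t$ in (3). Adding the constant $t$ does the same in (4).

**Nine features.** On $(1,2)^8$, the pairwise scores
$$s=(x_1+x_2)(x_3+x_4)-(x_5+x_6)(x_7+x_8),$$
$$F=\log(x_1+x_2)+\log(x_3+x_4)-\log(x_5+x_6)-\log(x_7+x_8)$$
make the same decisions and share no interaction. So no point is rigid.

Yet both conditions of Theorem 2(i) hold. Call two features in one bracket *twins*. If two features are deleted from $\{5,\dots,8\}$, then $Q((1,3),(2,4))\ne0$ remains, and symmetrically for the other half. If one is deleted from each half, an edge $ab$ in one half and twins $a',b'$ in the other give $Q=q_{ab}\ne0$. Any four features contain two that are not twins. Up to symmetry these are $(1,3)$ or $(1,5)$, and $Q((1,5),(3,2))\ne0$ as well. Each form in Theorem 2(ii) violates one of the two conditions, so both parts of the theorem fail for $d=8$.

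**Three interactions.** On a box with positive coordinates, take
$$s=\sum_{i\ge3}x_i+(x_1-x_2)\sum_{i\ge3}w_ix_i-\tau .$$
Then $(x_1+x_2)s$ is also pairwise. With $w_3=w_4=1$ and the other $w_i$ zero, the graph has maximum degree two and two disjoint edges. So two edges do not suffice in Corollary 2, however large $d$ is.

**Both exceptional forms.** Let $d\ge9$. If the $w_i$ above are distinct, so are the $q_{1i}$ for $i\ge3$, and the rule has two hubs but no core of four. Conversely, take
$$s=x_1x_2+x_3x_4+x_1x_3+x_2x_4-2x_1x_4-2x_2x_3+\sum_{i\ge5}x_i-\tau .$$
The coefficients sum to zero on each triangle, so $(x_1+x_2+x_3+x_4)s$ is pairwise. This rule has a core of four. It has no two hubs, since an edge and two isolated features survive any two deletions.

### 4.2 Categorical features and kinks

Fitted networks often have ReLU kinks and categorical inputs. A large-support condition can replace smoothness.

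**Theorem 3.** *Let $s(t,z)=t_1+\dots+t_5+h(z)$, where $t\in\mathbb R^5$ and $z$ ranges over a finite product of arbitrary sets. Suppose $h$ is pairwise and has three non-additive terms on disjoint pairs of features. Then every pairwise score that is continuous in $t$ and makes the same decisions everywhere is a positive multiple of $s$.*

Here $t_i$ may be the contribution of any feature that enters no interaction and whose shape function is a continuous bijection from an interval onto $\mathbb R$.

The models of Bell et al. (2026) contain three disjoint interactions: loan amount with property value, debt-to-income with loan type, and loan term with loan purpose. They thus have the required pattern and fall outside Proposition 1. We do not claim that their data meet the support condition.

## 5 Conclusions

An exact decomposition of a score need not be determined by the lender's conduct. It is determined at rigid boundary points, with sharp stability against all bounded rivals of the same order. For smooth pairwise scores with at least nine features, all active, the exceptions on a dense part of the boundary are rules that are additive apart from two hubs or a core of four.

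A supervisor who relies on model terms should therefore ask whether the interactions are spread across features or concentrated in a few. Our results concern populations, and the constants can be large when interactions are weak. A classification as precise as Theorem 2 for $k\ge3$ remains open.

# Appendix

## A Omitted proofs

### A.1 Proof of Proposition 1

Let $U=(\beta_0+\varphi)/(\beta_0+f_j)>0$ and $F=Us$. The decisions agree. Each term of $s$ involves at most one feature other than $j$, so $F$ is pairwise. Averaging $F$ over all features except $j$ gives $U(\beta_0+f_j)=\beta_0+\varphi$. By (1), its shape function for $j$ is $\varphi$. ∎

### A.2 Weak estimates near a rigid point

The test involves derivatives, while a rival need not have bounded derivatives. We therefore estimate averages against smooth functions, and then recover pointwise bounds by fixing features one at a time. All functions in this subsection are smooth.

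Fix a rigid point $x^*$. For $|S|\le k$ and $\xi$ near $x^*_S$, put
$$X_\xi=\{x:x_S=\xi\},\qquad Z_\xi=Z\cap X_\xi .$$
The case $S=\emptyset$ gives $\Omega$ and $Z$. For any active $j\notin S$, the set $Z_\xi$ is locally the graph of $x_j$ over the other free coordinates $y$, and this graph depends smoothly on $\xi$. We use $y$ as coordinates on $Z_\xi$.

For $g$ on $X_\xi$ or $Z_\xi$, write $g\preceq\varepsilon$ if
$$\Big|\int g\psi\Big|\le C\varepsilon\|\psi\|_{C^m}$$
whenever $\xi$ and the support of the smooth function $\psi$ lie within $r$, in the maximum norm, of the corresponding coordinates of $x^*$. The constants $C$, $m$ and $r>0$ never depend on the rival or on $\xi$. They may change finitely many times. In this subsection $E_i$ averages against a smooth density, chosen at each step to be supported where the earlier estimates hold.

**Lemma 1.**

*(a) The relation $\preceq$ is preserved by sums, by fixed smooth multipliers and by coordinate derivatives. On $Z_\xi$ it does not depend on the choice of $j$.*

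*(b) If $g\preceq\varepsilon$, then $E_Ag\preceq\varepsilon$. If $\partial_ig\preceq\varepsilon$ for all $i\in A$, then $g-E_Ag\preceq\varepsilon$.*

*(c) If $g$ depends on at most $k$ coordinates of $X_\xi$, then $g\preceq\varepsilon$ on $X_\xi$ if and only if $g\preceq\varepsilon$ on $Z_\xi$.*

*(d) If $g$ has order $k$ and $g\preceq\varepsilon$ on $X_\xi$, then $g\preceq\varepsilon$ on $Z_\xi$.*

*(e) If $g$ has order $k$ and $\partial_Tg\preceq\varepsilon$ on $Z_\xi$ for every set $T$ of free coordinates, including $\emptyset$, then $g\preceq\varepsilon$ on $X_\xi$.*

*(f) If $g$ is defined on $X_\xi$ and $g\preceq\varepsilon$ on $Z_\xi$, there is a smooth $U$ such that $\partial_Tg-L_T(u)\preceq\varepsilon$ on $Z_\xi$ for all sets $T$ of free coordinates, where $u_A=\partial_AU$.*

*Proof.* (a) Integrate by parts and change variables.

(b) The first claim follows by moving $E_A$ onto $\psi$. If $\phi$ is the density defining $E_i$, then $\psi-\phi\int\psi\,dx_i$ is the $x_i$-derivative of a test function supported in the same cube. So $\partial_ig\preceq\varepsilon$ implies $g-E_ig\preceq\varepsilon$. Now telescope over $i\in A$.

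(c) Let $g$ depend on $x_T$. Since $2k+1$ features are active, we can choose $j\notin S\cup T$. Both statements are then equivalent to the same estimate for test functions of $x_T$ alone.

(d) By (1), $g$ is a fixed linear combination of its averages over all but at most $k$ coordinates. Apply (b) and (c).

(e) We show that $\partial_Tg\preceq\varepsilon$ on $X_\xi$ by downward induction on $|T|$. For $|T|>k$ the derivative is zero. Otherwise let $\bar g$ be the average of $\partial_Tg$ over the free coordinates outside $T$. By induction and (b), $\partial_Tg-\bar g\preceq\varepsilon$ on $X_\xi$. By (d), the same holds on $Z_\xi$. Hence $\bar g\preceq\varepsilon$ on $Z_\xi$, and by (c) on $X_\xi$. Adding the two estimates on $X_\xi$ completes the step.

(f) Let $R(y)$ be the restriction of $g$ to $Z_\xi$, extended to be constant in $x_j$. By (a), $\partial_TR\preceq\varepsilon$ on $Z_\xi$. Since $g-R$ vanishes on $Z_\xi$ and $s_j\ne0$, we have $g-R=Us$ with $U$ smooth. Apply the product rule. ∎

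**Lemma 2.** *Let $H\supseteq S$ with $|H|\le k$. Let $g$ on $X_\xi$ satisfy $\partial_Tg=0$ whenever $|T|=k$ and $T\cap H=\emptyset$. If $g\preceq\varepsilon$ on $Z_\xi$, then $\partial_Tg\preceq\varepsilon$ on $Z_\xi$ for every set $T$ of free coordinates.*

*Proof.* By Lemma 1(f), $L_T(u)\preceq\varepsilon$ for all $k$-sets $T$ avoiding $H$. Condition (R2) gives $U\preceq\varepsilon$. Lemma 1(f) with $T=\{i\}$ gives $\partial_ig-Us_i\preceq\varepsilon$, so $\partial_ig\preceq\varepsilon$. The function $\partial_ig$ satisfies the same hypotheses as $g$, so the argument can be repeated. ∎

**Lemma 3.** *Let $F$ have order $k$, and suppose $F\preceq\varepsilon_S(\xi)$ on $Z_\xi$ for each $|S|\le k$. Then there is a real $c$ such that, on a fixed cube around $x^*$,*
$$|F(x)-cs(x)|\le C\sum_{|S|\le k}\varepsilon_S(x_S). \tag{5}$$

*Proof. Step 1.* Apply Lemma 1(f) to $F$ on $Z$. Since $\partial_TF=0$ for $|T|=k+1$, condition (R1) gives $(s_b\partial_a-s_a\partial_b)U\preceq\varepsilon_\emptyset$. After division by $s_b$, these are the coordinate derivatives of $U|_Z$ when $Z$ is written as the graph of $x_b$. By Lemma 1(b), $U-c\preceq\varepsilon_\emptyset$ on $Z$ for a constant $c$.

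Put $G=F-cs$. Then $G$ and each $\partial_iG$ are $\preceq\varepsilon_\emptyset$ on $Z$. Lemma 2, applied to $\partial_iG$ with $H=\{i\}$, gives the same bound for every $\partial_TG$. By Lemma 1(e), $G\preceq\varepsilon_\emptyset$ on $\Omega$.

*Step 2.* Put $\varepsilon^S=\sum_{T\subseteq S}\varepsilon_T(\xi_T)$. We prove by induction on $|S|\le k$ that $G\preceq\varepsilon^S$ on $X_\xi$. Step 1 is the case $S=\emptyset$. For nonempty $S$, consider
$$G_S=\prod_{i\in S}(I-E_i)\,G=G+\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|}E_TG .$$
The claim for $S\setminus T$ gives $E_TG\preceq\varepsilon^S$ on $X_\xi$, and Lemma 1(d) transfers this to $Z_\xi$. On $Z_\xi$ we also have $G=F$. Hence $G_S\preceq\varepsilon^S$ on $Z_\xi$.

The operator $\prod_{i\in S}(I-E_i)$ kills every term that does not involve all of $S$. So $G_S$ has order at most $k-1$ on $X_\xi$. Lemma 2 with $H=S$, followed by Lemma 1(e), gives $G_S\preceq\varepsilon^S$ on $X_\xi$. The displayed identity then gives the claim for $G$.

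*Step 3.* By Step 2, the average of $G$ over all features outside $S$ is at most $C\varepsilon^S$ in absolute value. By (1), $G$ is a fixed linear combination of these averages with $|S|\le k$. ∎

### A.3 Proof of Theorem 1

Let $V$ be a small cube around a rigid point $x^*$, on whose closure the active partial derivatives do not vanish. Let $B\subset V$ be the cube from Lemma 3. We allow real $c$ until Step 4.

*Step 1: bounded rivals.* Suppose first that $F$ is smooth with $|F|\le1$. Put
$$e=\max(-F\operatorname{sign}s,\,0),\qquad e_S(\xi)=\int_{X_\xi\cap V}e .$$
For a test function $\psi$ supported in $V$, let $I(t)$ be the density of the image under $s$ of the measure $F\psi\,dx$ on $X_\xi$. Then $I(0)$ is the integral of $F\psi$ over $Z_\xi$ against a smooth positive weight.

By (1), the terms $f_T$ of $F$ are bounded by $2^k$. For each term choose an active $j\notin S\cup T$, and change variables from $x_j$ to $t=s(x)$. The term contributes
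$$\int f_T\cdot(\psi/|s_j|)(y,t)\,dy$$
to $I(t)$, and $f_T$ does not depend on $t$. So $I$ is Lipschitz with constant $C\|\psi\|_{C^1}$, however rough $F$ is.

If $\psi\ge0$, then for every $\eta>0$,
$$\int_0^\eta I\ge-e_S(\xi)\|\psi\|_\infty,\qquad\int_{-\eta}^0I\le e_S(\xi)\|\psi\|_\infty .$$
Thus $|I(0)|\le C(\eta+e_S(\xi)/\eta)\|\psi\|_{C^1}$. A general test function on a smaller cube is the difference of two nonnegative ones of comparable norm. Optimizing $\eta$ gives $F\preceq\sqrt{e_S(\xi)}$ on $Z_\xi$. Squaring and integrating (5) yields
$$\min_c\int_B(F-cs)^2\le C\int_Ve .$$

Convolution with a smooth product kernel preserves the order and the bound $|F|\le1$. Both sides are continuous in $L^2(V)$, so the inequality extends to Borel $F$. Finally, $\int_Ve\le\delta(F)$. Rescaling $F$ gives (3).

*Step 2: Lipschitz rivals.* For smooth $F$, take $\varepsilon_S(\xi)=\int_{Z_\xi\cap V}|F|$ in (5) and integrate. This gives
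$$\min_c\int_B|F-cs|\le C\int_{Z\cap V}|F|,$$
which extends to continuous $F$ by convolution.

Put $L=\|F\|_\infty+\operatorname{Lip}F$. On the line through $x\in Z\cap V$ in a fixed active direction, $s$ changes sign at $x$, while $F$ keeps its sign within distance $|F(x)|/L\le1$. The decisions therefore differ on a segment of length at least $r|F(x)|/L$, for a fixed $r>0$. Integrating over these lines gives $\int_{Z\cap V}|F|\le CL\,\delta(F)$, and (4) follows.

*Step 3: from local to global.* Let $\mathcal R$ be the connected set in (ii), and let $B$ now be any compact box, enlarged to contain a rigid point in its interior. Take either $p=2$ and $\varepsilon=\|F\|_\infty\sqrt{\delta(F)}$, or $p=1$ and $\varepsilon=L\,\delta(F)$. Call a function *small near a point* if its $L^p$ norm on some neighborhood is at most $C\varepsilon$, with the neighborhood and $C$ independent of $F$.

Each $x\in\mathcal R$ has a cube on which $F-c_xs$ is small. If two such cubes overlap, then $|c_x-c_y|\le C\varepsilon$, because $s$ does not vanish identically on the overlap. Any two points of $\mathcal R$ are joined by a finite chain of such cubes. So for a single $c$, the function $G=F-cs$ is small near every point of $\mathcal R$.

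Decompose $G=\sum g_S$ by (1), using the uniform distribution on $B$. We show by downward induction on $|S|$ that each $g_S$ is small near every point. By the inductive hypothesis, $G'=\sum_{|T|\le|S|}g_T$ is small near every point of $\mathcal R$. For $S=\emptyset$ this is the claim. Otherwise consider the mixed difference
$$\Delta(x_S,y_S)=\sum_{T\subseteq S}(-1)^{|T|}g_S(y_T,x_{S\setminus T}).$$
It equals the same mixed difference of $G'$, at any values of the other features. Every value $\xi$ of $x_S$ occurs in $\mathcal R$, so $\Delta$ is small near every $(\xi,\xi)$.

For a general pair $(\xi,\xi')$, subdivide the box they span by a finite grid. Choose it so fine that each cell, even after a slight perturbation, lies in one of finitely many cubes $D$ with $\Delta$ small on $D\times D$. The mixed difference over the box is the sum of those over the cells. Perturb all grid coordinates independently and integrate. This shows that $\Delta$ is small near $(\xi,\xi')$.

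Averaging $\Delta$ over $y_S$ gives $g_S(x_S)$, which completes the induction. By compactness, $\|G\|_{L^p(B)}\le C\varepsilon$.

*Step 4: the sign of $c$.* Suppose $c<0$. Then $|F-cs|\ge|c||s|$ wherever the decisions agree. If $\delta(F)$ is below a fixed threshold, this gives $|c|\le C\varepsilon$, and we can replace $c$ by zero. Above the threshold, $c=0$ satisfies (3) and (4) once $C$ is enlarged.

If $\delta(F)=0$ in (ii), the constants for nested boxes coincide. They are positive because $s$ takes negative values. ∎

### A.4 Proof of Corollary 1

Take norms in $L^2(B)$. By (3), $\|F-cs\|^2\le C_0M^2\delta\|F\|^2$. If $C_0M^2\delta>1/4$, the claim holds for any $C\ge4C_0$. Otherwise $c\|s\|\ge\|F\|/2$, and so $\|F/c-s\|^2\le CM^2\delta$.

The terms in (1) are orthogonal in $L^2(\rho)$. The expected sum of squared differences between the terms of $F/c$ and those of $s$ is therefore at most $CM^2\delta$. A lead above $\gamma$ can be lost only if some term changes by more than $\gamma/2$. Markov's inequality finishes the proof. ∎

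### A.5 Proof of Theorem 2

Identify a pair $\alpha=(a,a')$ with $e_a-e_{a'}$. For vectors $v,w$ with disjoint supports, write $t(v)=\sum t_iv_i$ and $Q(v,w)=\sum q_{ij}v_iw_j$.

**Lemma 4.** *Let $q$ be symmetric on $n\ge9$ indices. Suppose $t\in\mathbb R^n$ is nonconstant and*
$$t(\alpha)Q(\beta,\gamma)+t(\beta)Q(\alpha,\gamma)+t(\gamma)Q(\alpha,\beta)=0 \tag{6}$$
*for all disjoint pairs $\alpha,\beta,\gamma$. Then one of the two conditions in Theorem 2(i) fails.*

*Proof.* By linearity, (6) holds for zero-sum vectors with disjoint supports.

Call an index set $A$ *mixed* if $|A|\ge6$ and every level set of $t$ omits at least three elements of $A$. A mixed set contains three disjoint pairs $\alpha_1,\alpha_2,\alpha_3$ with $t(\alpha_j)\ne0$. To find them, sort $A$ by $t$ and pair position $j$ with position $|A|-3+j$.

*Claim. Let $v$ have zero sum, satisfy $t(v)=0$ and be supported outside a mixed set $A$. Then $Q(v,\beta)=0$ for every pair $\beta\subset A$.*

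By (6), the numbers $\kappa_j=Q(v,\alpha_j)/t(\alpha_j)$ satisfy $\kappa_i+\kappa_j=0$ for $i\ne j$. So all three vanish. Any pair $\beta$ is disjoint from some $\alpha_j$, and (6) for $v,\alpha_j,\beta$ gives the claim.

Let $I$ be a largest level set of $t$, and let $J$ be its complement.

*Case $|J|\le2$.* For disjoint $\alpha,\beta\subset I$, form $\gamma$ from an element of $J$ and a fifth element of $I$. Then (6) gives $Q(\alpha,\beta)=0$, so the first condition fails.

*Case $|J|\in\{3,4\}$.* Here $|I|\ge5$, so the complement of any pair $\alpha\subset I$ is mixed. The claim gives $Q(\alpha,\beta)=0$ for every disjoint $\beta$, so the second condition fails.

*Case $|J|\ge5$.* We show that all contrasts vanish. Fix $\beta=(b,b')$. Every level set has at most $n-5$ elements. At most two have exactly $n-5$, and such sets have at least four elements. We can therefore choose $p,p'\notin\beta$ with $t_p\ne t_{p'}$ so that every level set of size $n-5$ contains one of them.

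For any other $a\notin\beta$, the complement of $\{a,p,p'\}$ is mixed. Apply the claim to the zero-sum vector $v$ on $\{a,p,p'\}$ with $v_a=1$ and $t(v)=0$. It shows that $q_{ab}-q_{ab'}$ is an affine function of $t_a$ for $a\notin\beta$. Hence $Q(\alpha,\beta)=\sigma(\beta)t(\alpha)$ for some number $\sigma(\beta)$.

By symmetry, $\sigma(\beta)t(\alpha)=\sigma(\alpha)t(\beta)$ for disjoint pairs. Equation (6) becomes $3\sigma(\beta)t(\alpha)t(\gamma)=0$. The complement of $\beta$ is mixed, so we can choose $\alpha,\gamma$ with $t(\alpha)t(\gamma)\ne0$. Thus $\sigma(\beta)=0$. ∎

*Proof of (i).* For active pairs put $v_\alpha=e_a/s_a-e_{a'}/s_{a'}$, which is tangent to $Z$. The forms (2) are
$$L_{ab}=u_\emptyset s_{ab}+u_as_b+u_bs_a,\qquad L_{abc}=\sum_{\rm cyc}(u_as_{bc}+u_{bc}s_a).$$
Contracting the first with $v_\alpha\otimes v_\beta$ gives $u_\emptyset Q(\alpha,\beta)$. So the first condition of the theorem gives (R2).

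Contracting the second with $v_\alpha\otimes v_\beta\otimes v_\gamma$ gives the left side of (6), with $t_a=u_a/s_a$. By Lemma 4, these expressions define an injective linear map of $t$ modulo constants. That map has a smooth left inverse nearby, which gives (R1) for active $a$.

For an inactive $a$, choose $\beta,\gamma$ avoiding $b$ with $Q(\beta,\gamma)\ne0$. Contract with $(s_be_a-s_ae_b)\otimes v_\beta\otimes v_\gamma$. The result is $(s_bu_a-s_au_b)Q(\beta,\gamma)$ plus smooth multiples of $t(\beta)$ and $t(\gamma)$. This gives (R1) for $a$.

*Proof of (ii).* For each two-element $H$ and each four-element $J$, consider the closed subset of $W$ where the corresponding condition in (i) fails. Remove the relative boundaries of these finitely many sets. A dense open set remains. Each of its points is rigid or is interior to one of the closed sets.

Suppose $x^*$ is interior to the set for $J$. For $i,i'\notin J$ and $\beta$ disjoint from $\{i,i'\}$, the derivative of $\log|s_i/s_{i'}|$ along $v_\beta$ is $Q((i,i'),\beta)=0$. These $v_\beta$ span the directions in $Z$ that fix $x_i$ and $x_{i'}$. So locally on $Z$,
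$$s_i/s_{i'}=r_{ii'}(x_i,x_{i'}).$$

Fix $l\notin J$. Any three coordinates vary freely on $Z$, so $r_{ii'}=r_{il}/r_{i'l}$ identically. For $i\ne l$ put $\gamma_i(x_i)=r_{il}(x_i,x_l^*)$. Then $r_{ii'}=\gamma_i/\gamma_{i'}$. The ratio $\gamma_i/r_{il}$ is the same for every $i\ne l$, so it is a function $\gamma_l(x_l)$.

Thus $(s_i)_{i\notin J}$ is proportional to $(\gamma_i(x_i))_{i\notin J}$ on $Z$. Choose $g_i$ with $g_i'=\gamma_i$. The sum $\sum g_i$ is constant along $Z$ when $x_J$ is fixed, so it equals a smooth function $h(x_J)$. The equation $\sum g_i=h$ has nonzero gradient and holds on $Z$. It therefore defines $Z$ locally.

If $x^*$ is interior to the set for $H$, apply the same argument with $x_H$ held fixed. The functions $g_i$ depend smoothly on $x_H$, and the remaining function of $x_H$ can be absorbed into one of them. ∎

### A.6 Proof of Corollary 2

Let $N(\cdot)$ denote neighbors in the graph. Given two features $H$, some edge $ab$ avoids them. Choose
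$$a'\notin H\cup\{b\}\cup N(b),\qquad b'\notin H\cup\{a,a'\}\cup N(a)\cup N(a').$$
Each choice excludes at most $2D+4$ features. Then $Q((a,a'),(b,b'))=q_{ab}\ne0$.

Given four features $J$, some edge $ab$ has $a\notin J$. Choose $a'\notin J\cup\{b\}\cup N(b)$, which excludes at most $D+5\le2D+4$ features. Choose $b'\notin\{a,a'\}\cup N(a)\cup N(a')$. The contrast is again $q_{ab}\neq0$, and Theorem 2(i) applies. ∎

### A.7 Proof of Proposition 2

Fix a point of $W$, and let $A$ be the array there. Deleting one feature lowers its partition rank by at most one.

Suppose $L_T(u)=0$ for all $|T|=k+1$. Fix $a\ne b$ and delete them from the array, leaving partition rank at least $2^{k+1}-3$. For $i=(i_1,\dots,i_k)$, the equation $s_bL_{a\cup i}-s_aL_{b\cup i}=0$ reads
$$(s_bu_a-s_au_b)A_i=-\sum_{\emptyset\ne R\subsetneq[k]}\Big[(s_bu_{a\cup i_R}-s_au_{b\cup i_R})\,\partial_{i_{R^c}}s+u_{i_R}\big(s_b\partial_{a\cup i_{R^c}}s-s_a\partial_{b\cup i_{R^c}}s\big)\Big].$$
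The right side has partition rank at most $2^{k+1}-4$. Hence $s_bu_a-s_au_b=0$.

Next suppose $L_T(u)=0$ for all $k$-sets $T$ avoiding a $k$-set $H$. After deleting $H$, the array $u_\emptyset A$ has partition rank at most $2^k-2$. The array $A$ still has partition rank at least $2^{k+1}-1-k>2^k-2$. Hence $u_\emptyset=0$.

So at every point of $W$, the forms in (R1) and (R2) lie in the required spans. On a dense open subset of $W$, the finitely many coefficient matrices have locally constant rank. There the coefficients can be chosen smoothly. ∎

### A.8 Proof of Theorem 3

We use two classical facts (Aczél, 1966). Continuous solutions of Pexider's equation $g_1(x)+g_2(y)=g_3(x+y)$ on $\mathbb R$ are affine with a common slope. A continuous function on $\mathbb R$ whose third differences all vanish is a polynomial of degree at most two.

**Lemma 5.** *Work with real polynomials modulo the relations $z_i^2=0$. Let $q=\sum_{i<j}q_{ij}z_iz_j$ have nonzero coefficients on three disjoint edges. Then $q^2\ne0$, and $\ell q\ne0$ for every nonzero linear form $\ell$.*

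*Proof.* Suppose $\ell q'=0$ for some quadratic form $q'$, where $\ell=\sum\ell_iz_i$ has nonempty support $N$. Then
$$\ell_iq'_{jm}+\ell_jq'_{im}+\ell_mq'_{ij}=0$$
for all distinct $i,j,m$. In particular, every edge of $q'$ meets $N$.

If $|N|\ge3$ and $m\notin N$, any two of the numbers $q'_{im}/\ell_i$ with $i\in N$ sum to zero. They all vanish, so every edge lies inside $N$.

If $|N|\ge5$, put $w_{ij}=q'_{ij}/(\ell_i\ell_j)$. This sums to zero on every triangle, hence over the edges of every four-set and every five-set. Within a five-set, the sum at each vertex is then zero. The total equals the sums at $i$ and $j$, plus the opposite triangle, minus $w_{ij}$. So $w=0$.

Thus either $|N|\le2$ and every edge meets $N$, or $|N|\le4$ and every edge lies inside $N$, or $q'=0$. None of these allows three disjoint edges, which proves the second claim.

For the first, write $q=z_i\ell+q'$, where $\ell\ne0$ and neither $\ell$ nor $q'$ involves $z_i$. If $q^2=0$, then $\ell q'=0$. So the edges of $q$ all meet a set of at most two vertices, or all lie within five vertices. Both are impossible. ∎

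*Proof of the theorem.* Let $F$ be the rival. By continuity, $F=0$ wherever $s=0$.

Fix $t_1,t_2,r$, and put $G=F(t_1+r,t_2-r,\cdot)-F(t_1,t_2,\cdot)$. This is additive in the remaining features and vanishes where $s=0$. By Pexider's equation, $G=\lambda(t_3+t_4+t_5)+g(z)$ with $g$ additive. Vanishing on the boundary gives $g=\lambda(h+t_1+t_2)$. Since $h$ is not additive, $\lambda=0$ and $G=0$.

The same holds for any two of the $t_i$. So $F$ depends on $t$ only through $\theta=\sum t_i$. Because $F$ is pairwise, its mixed differences in any three features vanish. It follows that
$$F=\beta\theta^2+a(z)\theta+p(z),$$
with $\beta$ constant, $a$ additive and $p$ pairwise. Setting $\theta=-h$ gives
$$\beta h^2-ah+p=0. \tag{7}$$

Restrict each feature of $z$ to two values, coded $0$ and $1$, chosen so that the three disjoint interactions remain. All functions become multilinear polynomials. Let $q$ be the quadratic part of $h$, and let $\ell$ be the linear part of $a$.

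With products taken as in Lemma 5, the degree-four part of (7) is $\beta q^2=0$. So $\beta=0$. The degree-three part is then $\ell q=0$, so $\ell=0$.

Now replace the two values of a single feature $i$ by any others. Then $\ell=\lambda z_i$, and $q$ still has an edge avoiding $i$. So $\ell q=0$ again forces $\lambda=0$. Hence $a$ is constant, and (7) gives $F=as$. Agreement of the decisions requires $a>0$. ∎

## References

Aczél, János, 1966, *Lectures on Functional Equations and Their Applications* (Academic Press).

Aïvodji, Ulrich, Hiromi Arai, Olivier Fortineau, Sébastien Gambs, Satoshi Hara, and Alain Tapp, 2019, Fairwashing: The risk of rationalization, *Proceedings of ICML*.

Anders, Christopher, Plamen Pasliev, Ann-Kathrin Dombrowski, Klaus-Robert Müller, and Pan Kessel, 2020, Fairwashing explanations with off-manifold detergent, *Proceedings of ICML*.

Bell, Sebastian, Ali Kakhbod, Abdolreza Nazemi, Richard Stanton, and Nancy Wallace, 2026, Fairness by design: Machine learning and interpretable mortgage lending, Working paper.

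Blaschke, Wilhelm, and Gerrit Bol, 1938, *Geometrie der Gewebe* (Springer).

Chang, Chun-Hao, Sarah Tan, Ben Lengerich, Anna Goldenberg, and Rich Caruana, 2021, How interpretable and trustworthy are GAMs?, *Proceedings of KDD*.

Debreu, Gerard, 1960, Topological methods in cardinal utility theory, in *Mathematical Methods in the Social Sciences* (Stanford University Press).

Hooker, Giles, 2007, Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables, *Journal of Computational and Graphical Statistics* 16, 709–732.

Kazhdan, David, and Tamar Ziegler, 2020, Properties of high rank subvarieties of affine spaces, *Geometric and Functional Analysis* 30, 1063–1096.

Lengerich, Benjamin, Sarah Tan, Chun-Hao Chang, Giles Hooker, and Rich Caruana, 2020, Purifying interaction effects with the functional ANOVA, *Proceedings of AISTATS*, arXiv:1911.04974.

Leontief, Wassily, 1947, Introduction to a theory of the internal structure of functional relationships, *Econometrica* 15, 361–373.

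Lou, Yin, Rich Caruana, Johannes Gehrke, and Giles Hooker, 2013, Accurate intelligible models with pairwise interactions, *Proceedings of KDD*.

Manski, Charles F., 1985, Semiparametric analysis of discrete response, *Journal of Econometrics* 27, 313–333.

Matzkin, Rosa L., 1992, Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models, *Econometrica* 60, 239–270.

Nair, Vijayan N., Tianshu Feng, Linwei Hu, Zach Zhang, Jie Chen, and Agus Sudjianto, 2022, Explaining adverse actions in credit decisions using Shapley decomposition, arXiv:2204.12365.

Naslund, Eric, 2020, The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$, *Journal of Combinatorial Theory, Series A* 174, 105190.

Pouzet, Maurice, 2008, When is the orbit algebra of a group an integral domain? Proof of a conjecture of P. J. Cameron, *RAIRO Theoretical Informatics and Applications* 42, arXiv:0704.1548.

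Rudin, Cynthia, 2019, Stop explaining black box machine learning models for high stakes decisions and use interpretable models instead, *Nature Machine Intelligence* 1, 206–215.

Shanklin, Grant, Jiří Němeček, and Asia Biega, 2026, Navigating disagreement among criteria for evaluating explanation faithfulness, arXiv:2611.06846.

Slack, Dylan, Sophie Hilgard, Emily Jia, Sameer Singh, and Himabindu Lakkaraju, 2020, Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods, *Proceedings of AIES*.
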